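# Relative Perturbation Theory for Bi-Lipschitz Flows: Dimension-Free Identifiability of Latent Variances, Tangent Spaces and Charts

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic normalizing flows with an isometry penalty serve as a nonlinear PCA: the latent variances indicate the intrinsic dimension, and the flow gives a chart of the data manifold. We prove that these outputs are stably determined at the population level, provided the flows are globally $L$-bi-Lipschitz. Given any data density and two such flows with Gaussian bases, let $\mathcal J$ be the sum of their Kullback–Leibler errors and the mean squared difference of their pullback metrics. Then every pair of corresponding variances agrees up to a factor $\exp(C_L(\sqrt{\mathcal J}+\mathcal J))$. The tangent spaces satisfy a Davis–Kahan bound at each relative spectral gap, and the charts agree in mean square up to an orthogonal map. The constant depends on $L$ alone, and $\mathcal J$ need not be small. Disagreeing about one dimension therefore costs at least a multiple of the logarithm of the spectral gap, and we show that this order is optimal. We also show that in high dimension a nearly exact flow with bi-Lipschitz constant near one can rescale a variance by an arbitrarily large factor. The variance bounds extend to Gaussian mixture bases, with an additional term for the entropy of the labels.

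## 1 Introduction

Principal component analysis is reliable because it has a perturbation theory. The inequalities of Weyl, Hoffman–Wielandt [12] and Davis–Kahan [5] say that two good fits have nearly the same variances and principal subspaces. Their relative versions [17] also control variances far below the largest one.

Diepeveen, Batzolis, Shumaylov and Schönlieb [6] proposed a nonlinear counterpart. They train a normalizing flow with a learnable diagonal Gaussian base and penalize its deviation from an isometry on the data. The flow induces a pullback geometry, and the large latent variances select a Riemannian autoencoder (RAE). Later work considers more regular architectures [8], corrupted observations [7] and mixture bases [2]. The guarantees there concern the fitted distribution or the geometry of a given flow. They do not say whether a second, equally good flow would report the same dimension or the same chart. Likelihood alone cannot ensure this, since many maps preserve a Gaussian measure [14].

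The closest results come from identifiability theory. Horan et al. [13] treat exact local isometries. Buchholz and Schölkopf [3] treat approximate ones using the rigidity theorem of Friesecke, James and Müller [11]. They assume an exact fit and a latent density bounded above and below on a bounded domain, and their constant depends on the dimension and on that domain. Nelson et al. [19] treat bi-Lipschitz decoders with identical outputs, again with a dimension-dependent constant. These approximate results bound the *absolute* displacement between two representations. Such a bound cannot resolve variances below its own error, and those are the variances that determine the intrinsic dimension.

This leads to our question: does the training loss determine the variances and the geometry, uniformly in the ambient dimension and the noise level?

### 1.1 Contributions

We answer this affirmatively for globally bi-Lipschitz flows and population losses. Neither flow has to fit the data exactly.

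- We prove relative Weyl and Hoffman–Wielandt inequalities for the latent variances (Theorem 1).
- We prove a Davis–Kahan inequality for the tangent spaces, and mean-square stability of the chart (Theorem 2). Geodesics are also stable, but with a factor exponential in the retained dimension. Such a factor cannot be avoided.
- We deduce that near-minimizers of the loss of [6] recover the intrinsic dimension when the model is well specified and the gap is large enough. We also treat mixture bases (Corollaries 3 and 4).
- We show that the growth rate in Theorem 1 is optimal, even for nearly exact fits (Proposition 5).

The main tool is a calculus for Lipschitz maps under measures at finite KL divergence from a Gaussian. Its estimates do not depend on the dimension or on the condition number of the covariance.

### 1.2 Outline

Section 2 fixes notation. Sections 3 and 4 state the results on variances and geometry, and Section 5 applies them to training. Section 6 gives examples showing sharpness, and Section 7 concludes. The proofs are in the appendices.

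## 2 Notation

*Matrices.* We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Frobenius product. The sum of the squares of the $l$ largest singular values of $M$ is $\|M\|_{(l)}^2$. The projection onto the first $k$ coordinates is $\Pi_k$. We put
$$\omega(t):=\min(t^2,|t|),\qquad \theta_s(a):=\frac{a}{a+s}.$$

*Anisotropic flows.* A flow is a pair $(\varphi,A)$, where $\varphi$ is a smooth diffeomorphism of $\mathbb R^d$ and $A=\operatorname{diag}(a_1\ge\dots\ge a_d>0)$. With $\mathcal N_A:=\mathcal N(0,A)$, its density is
$$p_{\varphi,A}(x)=\mathcal N_A(\varphi(x))\,|\det D_x\varphi|.$$
The flow is *$L$-regular* if $\varphi$ and $\varphi^{-1}$ are $L$-Lipschitz.

*Pullback geometry.* The pullback metric is $g_\varphi=D\varphi^\top D\varphi$. Its geodesics are
$$\gamma^\varphi_{x,x'}(\tau)=\varphi^{-1}\big((1-\tau)\varphi(x)+\tau\varphi(x')\big),$$
and the score-based metric of [6] has the same geodesics. The $k$-dimensional RAE keeps the first $k$ coordinates of $\varphi$. Its tangent space at $x$ is $\mathcal T^\varphi_k(x):=(D_x\varphi)^{-1}(\mathbb R^k\times\{0\})$. The dimension selected in [6] is $d_\varepsilon(A)$, the least $k\ge1$ with $\sum_{j>k}a_j\le\varepsilon\operatorname{tr}A$.

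*Discrepancy.* For a density $p$ and flows $(\varphi_1,A)$ and $(\varphi_2,B)$, we set
$$\kappa:=\mathrm{KL}(p\|p_{\varphi_1,A})+\mathrm{KL}(p\|p_{\varphi_2,B}),\qquad 
\mathcal J_l:=\kappa+\mathbb E_p\|g_{\varphi_1}-g_{\varphi_2}\|_{(l)}^2,\qquad \mathcal J:=\mathcal J_d .$$
We assume $\kappa<\infty$. The metric term is at most twice the sum of the two isometry losses $\mathbb E_p\|g_{\varphi_r}-I\|_F^2$. Constants $C_L$ depend only on $L$.

## 3 Latent variances from probability densities

In [6], the role of the variances is explained through the Hessian of the log-density. That argument needs an exact isometry and a negligible second-derivative term. The following result assumes nothing about second derivatives. It is proved in Appendix B.

**Theorem 1.** *Let $p$ be a probability density on $\mathbb R^d$, and let $(\varphi_1,A)$ and $(\varphi_2,B)$ be $L$-regular flows. Then the following hold.*

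*(i) Whenever $0\le k<l\le d$ and $b_l>a_{k+1}$,*
$$(l-k)\,\omega\Big(\log\frac{b_l}{a_{k+1}}\Big)\le C_L\,\mathcal J_l, \tag{1}$$
*and likewise with $A$ and $B$ exchanged. In particular, for every $i$,*
$$\Big|\log\frac{b_i}{a_i}\Big|\le C_L\big(\sqrt{\mathcal J_i}+\mathcal J_i\big). \tag{2}$$

*(ii) For every $s>0$,*
$$\sum_{i=1}^d\big(\theta_s(a_i)-\theta_s(b_i)\big)^2\le C_L\,\mathcal J. \tag{3}$$

Suppose that neither flow has a variance in $(s_-,s_+)$, where $s_+\ge e\,s_-$. Let $k$ and $l$ count their variances above this gap. Then (1) gives
$$|k-l|\le \frac{C_L\,\mathcal J}{\log(s_+/s_-)}.$$

**Remark.** Regularity alone gives $\mathcal J_l\le\kappa+L^4l$. So even without an isometry penalty, a $k$-dimensional signal is identified once the logarithm of the gap exceeds $C_L(k+1+\kappa)$. The penalty replaces the term $k+1$ by the actual distortion.

## 4 Riemannian geometry from probability densities

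The same discrepancy controls the geometry. The proof is in Appendix C.

**Theorem 2.** *In the setting of Theorem 1, let $s_*:=\max(a_1,b_1)$. Then the following hold.*

*(i) If $1\le k<d$ and $b_k>a_{k+1}$, the principal angles $\Theta(x)$ between $\mathcal T_k^{\varphi_1}(x)$ and $\mathcal T_k^{\varphi_2}(x)$ satisfy*
$$\mathbb E_p\|\sin\Theta\|_F^2\le \frac{C_L\,\mathcal J_k}{(1-a_{k+1}/b_k)^2}.$$

*(ii) There is an orthogonal matrix $O$ with*
$$\mathbb E_p|\varphi_2-O\varphi_1|^2\le C_L\,s_*\mathcal J,\qquad \|BO-OA\|_F^2\le C_L\,s_*^2\mathcal J .$$

*(iii) For independent $x,x'\sim p$, every $\tau\in[0,1]$ and every $0\le k\le d$,*
$$\mathbb E\big|\gamma^{\varphi_1}_{x,x'}(\tau)-\gamma^{\varphi_2}_{x,x'}(\tau)\big|^2\le C_L\Big(2^{k/2}s_*\mathcal J+\sum_{j>k}a_j\Big).$$

**Remark.** The first bound in (ii) involves the largest variance, not the trace. It also shows that the pullback distances $|\varphi_r(x)-\varphi_r(x')|$ of the two flows differ by at most $C_Ls_*\mathcal J$ in mean square.

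## 5 Learning unimodal and multimodal densities

The population objective of [6] is $\mathcal L(\varphi,B)=\mathbb E_p[-\log p_{\varphi,B}]+\mathcal R(\varphi)$, where
$$\mathcal R(\varphi)=\lambda_{\rm vol}\,\mathbb E_p(\log|\det D\varphi|)^2+\lambda_{\rm iso}\,\mathbb E_p\|g_\varphi-I\|_F^2,\qquad \lambda_{\rm vol}\ge0,\quad\lambda_{\rm iso}>0 .$$
Both corollaries below are proved in Appendix D.

**Corollary 3.** *Let $p=p_{\varphi_*,A}$ for an $L$-regular flow. Let $(\varphi,B)$ be $L$-regular with $\mathcal L(\varphi,B)\le\mathcal L(\varphi_*,A)+\Delta$, where $\Delta\ge0$. Then Theorems 1 and 2 hold for these two flows with*
$$\mathcal J\le\mathcal E:=(1+4/\lambda_{\rm iso})\big(\mathcal R(\varphi_*)+\Delta\big).$$
*With $\eta:=C_L(\sqrt{\mathcal E}+\mathcal E)$, every $\varepsilon>0$ satisfies*
$$d_{e^{2\eta}\varepsilon}(A)\le d_\varepsilon(B)\le d_{e^{-2\eta}\varepsilon}(A).$$
*If $\log(a_k/a_{k+1})>2\eta$, exactly $k$ learned variances exceed $\sqrt{a_ka_{k+1}}$.*

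The true flow need not be close to an isometry. For fixed $\varphi_*$, the penalty $\mathcal R(\varphi_*)$ stays bounded as the noise variances tend to zero. So the corollary covers curved manifolds that have a regular global chart.

Theorem 1 allows arbitrary data and is linear in $\mathcal J$. It can therefore be conditioned and averaged, which handles the mixture bases used in [2].

**Corollary 4.** *Let $\varphi_1,\varphi_2$ be smooth $L$-bi-Lipschitz diffeomorphisms whose bases are Gaussian mixtures with $K_1$ and $K_2$ components. Define $\mathcal J_l$ using the two resulting model densities. Given $x\sim p$, draw labels $\alpha,\beta$ from the posteriors of the two models, with any coupling, and put*
$$\mathcal H:=H(\alpha|\beta)+H(\beta|\alpha)\le\log(K_1K_2).$$
*Then the ordered eigenvalues $a_i^\alpha$ and $b_i^\beta$ of the component covariances satisfy*
$$\mathbb E\,\omega\big(\log(b_i^\beta/a_i^\alpha)\big)\le C_L(\mathcal J_i+\mathcal H).$$
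*Suppose also that no component has an eigenvalue in $(s_-,s_+)$, where $s_+\ge e\,s_-$. Then the numbers $k_\alpha,l_\beta$ of eigenvalues above the gap satisfy*
$$\mathbb E|k_\alpha-l_\beta|\le \frac{C_L(\mathcal J+\mathcal H)}{\log(s_+/s_-)}.$$

## 6 Examples

### 6.1 The price of a dimension

Take $\varphi_1=\varphi_2=\mathrm{id}$ and $p=\mathcal N_A$, with $a_{k+1}=\dots=a_l\le e^{-t}a_k$. Obtain $B$ by multiplying these $l-k$ variances by $e^t$. Then $\mathcal J=\frac{l-k}{2}(t-1+e^{-t})$, so (1) is optimal up to the constant for all $t>0$ and all $l-k$.

That example pays through a poor likelihood. The logarithmic price can also be paid almost entirely through the isometry term.

**Proposition 5.** *Let $N\ge1$ be an integer, $\lambda\in(1,2]$ and $\delta\in(0,\frac12)$. There are a dimension $d$, a Gaussian $p=\mathcal N_A$ and a flow $(T,B)$ such that*

- *$b_d=\lambda^{2N}a_d$, and $b_i=a_i$ for $i<d$;*
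- *all singular values of $DT$ lie in $[1-\delta,\lambda+\delta]$ everywhere;*
- *$\mathrm{KL}(p\|p_{T,B})\le\delta$ and $\mathbb E_p\|g_T-I\|_F^2\le CN$, with $C$ an absolute constant.*

The choice $\lambda=2$ shows that (2) is sharp for nearly exact fits. The choice $\lambda$ near $1$ shows that a uniform bound on the distortion in operator norm cannot replace the metric term.

The construction, in Appendix E, uses the fact that a wide Gaussian in high dimension has nearly Gaussian nonlinear coordinates with nearly unit gradient at every much smaller scale. The flow shifts the last coordinate along a chain of these.

### 6.2 The role of regularity

Some regularity is necessary. In the plane, let $A=I$ and $B=\operatorname{diag}(m^2,m^{-2})$ for an integer $m$. The map $B^{1/2}$ sends each $m\times m$ block of a fine square grid to a row of $m^2$ cells.

Match the cells of each block with those of its image. Keep finitely many blocks and shrink the cells slightly. The resulting translations extend to a diffeomorphism $T$.

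Let $p$ be $\mathcal N_A$ conditioned on the kept cells. Both $(\mathrm{id},A)$ and $(T,B)$ have zero isometry loss. Moreover $\kappa\to0$ as the grid is refined and the discarded mass vanishes.

### 6.3 Geodesics

Take $A=B=I$ and $p=\mathcal N_I$ on $\mathbb R^d=\mathbb C^{d/2}$. Let $\varphi_1=\mathrm{id}$ and $\varphi_2(x)=e^{i\vartheta(|x|/\sqrt d)}x$. Here $\vartheta$ is a fixed smooth function, equal to $\pi$ on $[0,0.8]$ and to $0$ on $[0.9,\infty)$.

Then $L$ is an absolute constant, $\kappa=0$ and $\mathcal J\le Ce^{-cd}$. The midpoint of two typical samples has norm about $\sqrt{d/2}$, so the two geodesic midpoints are about $\sqrt{2d}$ apart. An exponential factor in Theorem 2(iii) is therefore necessary.

## 7 Conclusions

For bi-Lipschitz flows, the likelihood and isometry losses control the latent variances, tangent spaces and chart with dimension-free constants. The results concern population losses and say nothing about optimization or sample size. They need global Lipschitz bounds, which not every architecture provides. We leave open whether (3) can be summed over all scales to give $\sum_i\omega(\log(b_i/a_i))\le C_L\mathcal J$.

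## Appendix A. Gaussian calculus under a KL error

In Appendices A–C, the symbols $C$ and $\lesssim$ hide constants depending only on $L$. We write $\|f\|_\mu$ for the $L^2(\mu)$ norm, using the Frobenius norm for matrices. The maps $f,v,\psi$ below are $C^1$ and Lipschitz.

Let $\mathcal N=\mathcal N(m,\Sigma)$ and $\mathrm{KL}(\mu\|\mathcal N)\le\kappa$. Talagrand's inequality [21] states that $W_2(\mu,\mathcal N)^2\le2\kappa\|\Sigma\|_{op}$. Hence
$$\big|\|f\|_\mu-\|f\|_{\mathcal N}\big|\le\operatorname{Lip}(f)\sqrt{2\kappa\|\Sigma\|_{op}}. \tag{4}$$

The first lemma uses a classical change of variables [20]; see [4, Appendix B] for a recent use.

**Lemma A.1.** *Every vector field $v$ satisfies*
$$\big|\mathbb E_\mu[\operatorname{div}v-v^\top\Sigma^{-1}(x-m)]\big|\le2\sqrt\kappa\,\big(\|\Sigma^{-1/2}v\|_\mu+\|Dv\|_\mu\big)+2\kappa\operatorname{Lip}(v).$$

*Proof.* If $|\eta|\operatorname{Lip}(v)\le\frac12$, then $\Phi=\mathrm{id}+\eta v$ is a diffeomorphism, and
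$$0\le\mathrm{KL}(\Phi_\#\mu\|\mathcal N)\le\kappa+\mathbb E_\mu\Big[\eta v^\top\Sigma^{-1}(x-m)+\tfrac{\eta^2}2|\Sigma^{-1/2}v|^2-\log\det(I+\eta Dv)\Big].$$
For $\|M\|_{op}\le\frac12$, the power series gives $|\log\det(I+M)-\operatorname{tr}M|\le\|M\|_F^2$.

Put $V=\|\Sigma^{-1/2}v\|_\mu+\|Dv\|_\mu$. Using both signs of $\eta$, the quantity to be bounded is at most $\kappa/|\eta|+|\eta|V^2$. Choose $1/|\eta|=2\operatorname{Lip}(v)+V/\sqrt\kappa$, or let $\eta\to0$ if $\kappa=0$. ∎

The next lemma says that the Jacobian of a Lipschitz map is a sub-Gaussian random matrix, although it may oscillate arbitrarily fast. Bellec and Zhang [1] bound the variance of the divergence in the same spirit.

**Lemma A.2.** *With an absolute constant $C_0$,*
$$\|(\mathbb E_\mu Df-\mathbb E_{\mathcal N}Df)\Sigma^{1/2}\|_F\le C_0\operatorname{Lip}(f)\sqrt{\kappa\|\Sigma\|_{op}}.$$

*Proof.* By an affine change of variables and scaling, assume $\mathcal N=\mathcal N_I$ and $\operatorname{Lip}(f)\le1$. Put
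$$f_0=f-\mathbb E_{\mathcal N}f-(\mathbb E_{\mathcal N}Df)x,\qquad M=\mathbb E_\mu Df_0,\qquad v=M^\top f_0 .$$
Then $\operatorname{Lip}(f_0)\le2$, $\operatorname{Lip}(v)\le4$ and $\|Dv\|_F\le2\|M\|_F$. The Gaussian Poincaré inequality and (4) give $\|v\|_\mu\le2\|M\|_F+4\sqrt{2\kappa}$.

We have $\mathbb E_\mu\operatorname{div}v=\|M\|_F^2$ and $\mathbb E_{\mathcal N}[x\cdot v]=\mathbb E_{\mathcal N}\operatorname{div}v=0$. For a $W_2$-optimal coupling $(X,Z)$ of $\mu$ and $\mathcal N$,
$$\mathbb E_\mu[x\cdot v]=\mathbb E\big[(X-Z)\cdot v(X)+MZ\cdot(f_0(X)-f_0(Z))\big]\le\sqrt{2\kappa}\,\big(\|v\|_\mu+2\|M\|_F\big).$$
Lemma A.1 now bounds $\|M\|_F^2$ by an absolute multiple of $\sqrt\kappa\|M\|_F+\kappa$. ∎

**Noisy observations.** We localize by Gaussian observations, in the spirit of [10]. Let $X\sim\mu$ with $\mathrm{KL}(\mu\|\mathcal N_A)\le\kappa$. Let $\rho$ be diagonal with entries in $[0,1)$, let $Z$ be an independent standard Gaussian, and set
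$$\Sigma=(I-\rho)A,\qquad U=\rho X+(\rho\Sigma)^{1/2}Z. \tag{5}$$
If $X$ had law $\mathcal N_A$, its conditional law given $U$ would be $\mathcal N^U:=\mathcal N(U,\Sigma)$. By the chain rule for KL divergence, the actual conditional law $\mu^U$ satisfies
$$\mathbb E\,\mathrm{KL}(\mu^U\|\mathcal N^U)\le\kappa. \tag{6}$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup with generator $\Delta-A^{-1}x\cdot\nabla$. For $\rho=e^{-tA^{-1}}$, Mehler's formula reads $P_tf(x)=\mathbb E[\mathbb E_{\mathcal N^U}f\mid X=x]$. For this choice of $\rho$,
$$DP_tf(x)=\mathbb E[M_U\mid X=x],\quad M_U:=(\mathbb E_{\mathcal N^U}Df)\rho,\qquad \Sigma\preceq tI,\qquad\rho\Sigma^{-1}\preceq t^{-1}I. \tag{7}$$

**Lemma A.3.** *For $f,\psi:\mathbb R^d\to\mathbb R^n$ and $t>0$,*
$$\big|\mathbb E_\mu[\langle DP_tf,D\psi\rangle+\psi\cdot\partial_tP_tf]\big|\le2e^{-t/(2a_1)}\operatorname{Lip}(f)\Big(\sqrt\kappa\big(\|D\psi\|_\mu+t^{-1/2}\|\psi\|_\mu\big)+\kappa\operatorname{Lip}(\psi)\Big).$$

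*Proof.* Differentiating the Gaussian density of $U$ given $X=x$ in (7) yields $\Delta P_tf(x)=\mathbb E[M_U\Sigma^{-1}(U-\rho x)\mid X=x]$. Since $A^{-1}=\Sigma^{-1}(I-\rho)$,
$$\partial_tP_tf(x)=-\mathbb E[M_U\Sigma^{-1}(x-U)\mid X=x]. \tag{8}$$
So the expectation to be bounded equals
$$\mathbb E\big[\operatorname{div}v_U(X)-v_U(X)^\top\Sigma^{-1}(X-U)\big],\qquad v_U:=M_U^\top\psi .$$
By (7), both $\|M_U\|_{op}$ and $\sqrt t\,\|\Sigma^{-1/2}M_U^\top\|_{op}$ are at most $e^{-t/(2a_1)}\operatorname{Lip}(f)$. Apply Lemma A.1 conditionally on $U$, then use Cauchy–Schwarz and (6). ∎

By (8), $|\partial_tP_tf(x)|$ is at most $e^{-t/a_1}(1+|x|)(1+t^{-1/2})$ times a constant depending on $f$ and $A$. This justifies the integrations in $t$ below.

The last lemma is a Poincaré inequality with a deficit term that tolerates a KL error. Hermite expansions are used for related stability questions in [9, 16].

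**Lemma A.4.** *Let $\mathcal N=\mathcal N_I$, $\mathrm{KL}(\mu\|\mathcal N)\le\kappa$ and $\operatorname{Lip}(f)\le L^2$. Let $Q$ be symmetric with $\|Q\|_{op}\le1$. Put $c=\mathbb E_{\mathcal N}f$, $M=\mathbb E_{\mathcal N}Df$ and $f_0=f-c-Mx$. Then*
$$\|f_0\|_\mu^2\le\tfrac23\|Df_0\|_\mu^2+C\kappa, \tag{9}$$
$$\tfrac16\|Df_0\|_\mu^2+\mathbb E_\mu\big[|f-c|^2-x^\top Qx\big]\le\mathbb E_\mu\operatorname{tr}(Df^\top Df-Q)+C\big(\kappa+\|Df^\top Df-Q\|_\mu^2\big). \tag{10}$$

*Proof.* Write $\alpha=\|f_0\|_\mu$, $\beta=\|Df_0\|_\mu$ and $K=\int_0^\infty DP_tf_0\,dt$, with $A=I$. Apply Lemma A.3 with both maps equal to $f_0$, and integrate over $t$:
$$\alpha^2\le\beta\|K\|_\mu+C\big(\sqrt\kappa(\alpha+\beta)+\kappa\big). \tag{11}$$

The Hermite expansion $f_0=\sum_{n\ge2}f_n$ gives
$$\|K\|_{\mathcal N}^2=\sum_{n\ge2}\frac{\|f_n\|_{\mathcal N}^2}{n}\le\tfrac12\|f_0\|_{\mathcal N}^2 .$$
For a unit vector $e$, we have $\partial_eDP_tf_0=e^{-t}DP_t(\partial_ef_0)$. By Mehler's formula and Bessel's inequality, its Frobenius norm is at most $e^{-2t}(1-e^{-2t})^{-1/2}\operatorname{Lip}(f_0)$. Hence $K$ is Lipschitz for the Frobenius norm, with constant $\operatorname{Lip}(f_0)$.

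Two applications of (4) give $\|K\|_\mu\le\alpha/\sqrt2+C\sqrt\kappa$. Insert this in (11) and use $\alpha\beta/\sqrt2\le\alpha^2/2+\beta^2/4$. Young's inequality then gives (9).

For (10), put $v=(M^\top M-Q)x+2M^\top f_0$. Expanding the squares gives
$$\mathbb E_\mu\big[|f-c|^2-x^\top Qx-\operatorname{tr}(Df^\top Df-Q)\big]=\alpha^2-\beta^2+\mathbb E_\mu[x\cdot v-\operatorname{div}v].$$
Let $q=\|Df^\top Df-Q\|_\mu$. The triangle inequality gives $\|M^\top M-Q\|_F\le q+C\beta$. By (4) and (9),
$$\|v\|_\mu+\|Dv\|_\mu\lesssim q+\beta+\sqrt\kappa,\qquad\operatorname{Lip}(v)\lesssim1 .$$
Lemma A.1 bounds the last expectation by $\beta^2/6+C(\kappa+q^2)$. Together with (9), this proves (10). ∎

## Appendix B. Proof of Theorem 1

**The transition map.** For $x\sim p$, let $X=\varphi_1(x)\sim\mu$ and $Y=\varphi_2(x)\sim\nu$. Then $\kappa=\mathrm{KL}(\mu\|\mathcal N_A)+\mathrm{KL}(\nu\|\mathcal N_B)$. We have $Y=T(X)$, where $T=\varphi_2\circ\varphi_1^{-1}$ is $L^2$-bi-Lipschitz.

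Put $F=DT(X)$ and $G=F^{-\top}$, and let $F=RV$ be the polar decomposition, with $R$ orthogonal. Then
$$V^2-I=D\varphi_1^{-\top}(g_{\varphi_2}-g_{\varphi_1})D\varphi_1^{-1},\qquad F-R=R(V+I)^{-1}(V^2-I),\qquad G-R=-RV^{-1}(V-I).$$
Hence, for every $l$,
$$\mathbb E\|F-R\|_{(l)}^2+\mathbb E\|G-R\|_{(l)}^2\lesssim\mathcal J_l. \tag{12}$$
We use this together with $\|\Pi_kM\|_F,\|M\Pi_k\|_F\le\|M\|_{(l)}$ for $k\le l$. Exchanging the flows replaces $(F,G,R)$ by $(G^\top,F^\top,R^\top)$.

**Auxiliary lemmas.** The first lemma says that $R$ rarely takes a narrow direction of $X$ to a wider direction of $Y$.

**Lemma B.1.** *For every $s>0$ and every $l$,*
$$\sum_{i\le l}\sum_{j\le d}\big(\theta_s(b_i)-\theta_s(a_j)\big)_+^2\,\mathbb E R_{ij}^2\lesssim\mathcal J_l .$$

*Proof.* Let $W=\theta_s(B)$, and define
$$f=\Pi_lT,\qquad \bar f=\int_0^\infty s^{-1}e^{-t/s}P_tf\,dt,\qquad\psi=\bar f-Wf,\qquad S^2=\|D\psi\|_\mu^2+s^{-1}\|\psi\|_\mu^2 .$$
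Note that $\operatorname{Lip}(\psi)\le2L^2$ and $\psi=\Pi_l\psi$.

*Step 1: $S^2\lesssim\mathcal J_l$.* Integrate Lemma A.3 against $s^{-1}e^{-t/s}dt$. This gives
$$\big|\mathbb E[\langle D\bar f,D\psi\rangle-\psi\cdot(f-\bar f)/s]\big|\lesssim\sqrt\kappa S+\kappa .$$
We have $D\bar f=WDf+D\psi$. Since $(I-W)/s=WB^{-1}$, we also have $(f-\bar f)/s=WB^{-1}f-\psi/s$. Therefore
$$\big|S^2+\mathbb E[\langle F,WD\psi\rangle-(W\psi)^\top B^{-1}Y]\big|\lesssim\sqrt\kappa S+\kappa. \tag{13}$$

Now apply Lemma A.1 to $\nu$, $\mathcal N_B$ and $v=(W\psi)\circ T^{-1}$. Here $\operatorname{div}v(Y)=\langle G,WD\psi(X)\rangle$ and $\|B^{-1/2}W\|_{op}\le s^{-1/2}$. Thus
$$\big|\mathbb E[\langle G,WD\psi\rangle-(W\psi)^\top B^{-1}Y]\big|\lesssim\sqrt\kappa S+\kappa. \tag{14}$$
Subtracting (14) from (13) gives
$$S^2\le S\,\|\Pi_l(F-G)\|_\mu+C(\sqrt\kappa S+\kappa).$$
By (12), $S^2\lesssim\mathcal J_l$.

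*Step 2: comparison with a contraction.* Let $U_t$ be the observation (5) with $\rho_t=e^{-tA^{-1}}$, and define
$$K=\int_0^\infty s^{-1}e^{-t/s}\,\mathbb E\big[\mathbb E[Df(X)\mid U_t]\mid X\big]\rho_t\,dt .$$
By (7), $D\bar f$ is the same integral with $\mathcal N^{U_t}$ in place of $\mu^{U_t}$. Also by (7), $\|\Sigma\|_{op}^{1/2}\|\Sigma^{-1/2}\rho_t\|_{op}\le1$. So Lemma A.2 and (6) give
$$\mathbb E\big\|(\mathbb E_{\mu^{U_t}}Df-\mathbb E_{\mathcal N^{U_t}}Df)\rho_t\big\|_F^2\lesssim\kappa$$
uniformly in $t$. Hence $\|D\bar f-K\|_\mu^2\lesssim\kappa$, and Step 1 gives $\|WDf-K\|_\mu^2\lesssim\mathcal J_l$.

Conditional expectations are contractions in $L^2$. So for $i\le l$,
$$\|K_{ij}\|_\mu\le\|F_{ij}\|_\mu\int_0^\infty s^{-1}e^{-t/s-t/a_j}dt=\theta_s(a_j)\|F_{ij}\|_\mu .$$
It follows that
$$\big(\theta_s(b_i)-\theta_s(a_j)\big)_+\|F_{ij}\|_\mu\le\|\theta_s(b_i)F_{ij}-K_{ij}\|_\mu .$$
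Square, sum over $i\le l$ and $j$, and replace $F$ by $R$ using (12). ∎

Lemma B.1 saturates for large ratios of variances. To obtain the logarithm we compare differential entropies $\mathsf h$, using the reverse water-filling channel of rate–distortion theory. All these entropies are finite because $\kappa<\infty$. We set $a_0=\infty$ and $a_{d+1}=0$, and give the empty vector entropy $0$.

**Lemma B.2.** *For $0\le k,l\le d$ and $s>0$ with $a_{k+1}\le s\le a_k$,*
$$2\mathsf h(Y_{\le l})-2\mathsf h(X_{\le k})\le(l-k)\log(2\pi s)+\mathbb E\|\Pi_lF\|_F^2-k+C\big(\kappa+\mathbb E\|F^\top\Pi_lF-\Pi_k\|_F^2\big).$$

*Proof.* Use (5) with $\rho_j=1-s/a_j$ for $j\le k$ and $\rho_j=0$ for $j>k$. Then $\Sigma_{jj}=\min(a_j,s)$. Put $\xi=\Sigma^{-1/2}(X-U)$.

Conditionally on $U$, apply (10) to $f(\xi)=s^{-1/2}\Pi_lT(U+\Sigma^{1/2}\xi)$ with $Q=\Pi_k$. The diagonal matrix $\Lambda=(\Sigma/s)^{1/2}$ satisfies $\Lambda\preceq I$ and $\Lambda\Pi_k=\Pi_k$. Therefore
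$$Df^\top Df-Q=\Lambda(F^\top\Pi_lF-\Pi_k)\Lambda .$$
Averaging and using (6), we find a function $\hat y$ of $U$ with
$$s^{-1}\mathbb E|Y_{\le l}-\hat y|^2-\mathbb E|\xi_{\le k}|^2\le\mathbb E\|\Pi_lF\|_F^2-k+C\big(\kappa+\mathbb E\|F^\top\Pi_lF-\Pi_k\|_F^2\big). \tag{15}$$

Nonnegativity of KL divergence gives
$$2\mathsf h(Y_{\le l}|U)\le l\log(2\pi s)+s^{-1}\mathbb E|Y_{\le l}-\hat y|^2 .$$
Applying (6) to the first $k$ coordinates gives
$$2\mathsf h(X_{\le k}|U)\ge k\log(2\pi s)+\mathbb E|\xi_{\le k}|^2-2\kappa .$$
Finally, $U$ is a noisy function of $X_{\le k}$ alone. By data processing,
$$\mathsf h(Y_{\le l})-\mathsf h(Y_{\le l}|U)\le\mathsf h(X_{\le k})-\mathsf h(X_{\le k}|U).$$
Combining these three inequalities with (15) proves the claim. ∎

**Proof of the theorem.** (ii) Apply Lemma B.1 with $l=d$ to both orderings of the flows:
$$\mathbb E\|\theta_s(B)R-R\,\theta_s(A)\|_F^2\lesssim\mathcal J. \tag{16}$$
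The Hoffman–Wielandt inequality [12] bounds the squared $\ell^2$ distance between the ordered spectra of two symmetric matrices by the squared Frobenius norm of their difference. Applied pointwise to $\theta_s(B)$ and $R\theta_s(A)R^\top$, it gives (3).

(i) Let $k\le l$ and $t=\log(b_l/a_{k+1})>0$, and take $s=\sqrt{a_{k+1}b_l}$. For $i\le l$ and $j>k$ we have $\theta_s(b_i)-\theta_s(a_j)\ge\tanh(t/4)$. Orthogonality of $R$ gives
$$\|\Pi_lR(I-\Pi_k)\|_F^2-\|(I-\Pi_l)R\Pi_k\|_F^2=l-k .$$
The sum of these two squared norms is $\|\Pi_lR-R\Pi_k\|_F^2$. So Lemma B.1 yields
$$l-k\le\mathbb E\|\Pi_lR-R\Pi_k\|_F^2\lesssim\frac{\mathcal J_l}{\tanh^2(t/4)}. \tag{17}$$
This proves (1) for $t\le1$.

Now let $t\ge1$. Apply Lemma B.2 with $s=a_{k+1}$. Apply it again with the flows exchanged, the roles of $k$ and $l$ exchanged, and $s=b_l$. The entropies cancel in the sum. Since $FG^\top=G^\top F=I$,
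$$\|\Pi_lF\|_F^2+\|G\Pi_k\|_F^2-k-l=\langle\Pi_lF-G\Pi_k,F-G\rangle .$$
We obtain
$$(l-k)t\le\mathbb E\langle\Pi_lF-G\Pi_k,F-G\rangle+C\big(\kappa+\mathbb E\|F^\top\Pi_lF-\Pi_k\|_F^2+\mathbb E\|G\Pi_kG^\top-\Pi_l\|_F^2\big).$$

The matrix $\Pi_lF-G\Pi_k$ has rank at most $2l$. So the inner product is at most $\sqrt2\,\|\Pi_lF-G\Pi_k\|_F\|F-G\|_{(l)}$. Each of the three Frobenius norms is
$$\lesssim\|\Pi_lR-R\Pi_k\|_F+\|F-R\|_{(l)}+\|G-R\|_{(l)} .$$
By (12) and (17), $(l-k)t\lesssim\mathcal J_l$. This proves (1). Taking $l=i$ and $k=i-1$ in both orderings gives (2). ∎

## Appendix C. Proof of Theorem 2

(i) Write $J_r=D_x\varphi_r$. For $e\in\mathcal T_k^{\varphi_1}(x)$, the vector $J_2^{-1}\Pi_kJ_2e$ lies in $\mathcal T_k^{\varphi_2}(x)$, and
$$e-J_2^{-1}\Pi_kJ_2e=J_2^{-1}(I-\Pi_k)F\Pi_kJ_1e .$$
Summing squares over an orthonormal basis gives $\|\sin\Theta\|_F\le L^2\|(I-\Pi_k)F\Pi_k\|_F$. Now use (12), then (17) with $l=k$, and the bound $\tanh(t/4)\ge(1-e^{-t})/4$.

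(ii) Dilating both latent spaces by one factor changes neither $F$ nor $\kappa$, so we may assume $s_*=1$. Then $|b_i-a_j|\le4|\theta_1(b_i)-\theta_1(a_j)|$. By (12) and (16),
$$\mathbb E\|BR-RA\|_F^2+\mathbb E\|FA-BG\|_F^2\lesssim\mathcal J. \tag{18}$$

Let $c=\mathbb E_{\mathcal N_A}T$ and $M=\mathbb E_{\mathcal N_A}DT$. Apply (10) to $f(\xi)=T(A^{1/2}\xi)$ with $Q=A$. Talagrand's inequality gives $|\mathbb EY|^2\le2\kappa$, so $\mathbb E|Y-c|^2\ge\mathbb E|Y|^2-2\kappa$. Hence
$$\tfrac16\mathbb E\|(F-M)A^{1/2}\|_F^2+\mathbb E|Y|^2-\mathbb E|X|^2\le\mathbb E\langle FA,F-G\rangle+C\mathcal J .$$
Exchanging the flows and dropping the nonnegative first term gives
$$\mathbb E|X|^2-\mathbb E|Y|^2\le\mathbb E\langle BG,G-F\rangle+C\mathcal J .$$
Adding these and using (12) and (18),
$$\tfrac16\mathbb E\|(F-M)A^{1/2}\|_F^2\le\mathbb E\langle FA-BG,F-G\rangle+C\mathcal J\lesssim\mathcal J .$$

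By (9), $\mathbb E|Y-c-MX|^2\lesssim\mathcal J$. By (12) and (18), some value $O$ of the random matrix $R$ satisfies
$$\|(O-M)A^{1/2}\|_F^2+\|BO-OA\|_F^2\lesssim\mathcal J .$$
Talagrand's inequality gives $|c|\lesssim\sqrt\kappa$, and (4) gives $\mathbb E|(O-M)X|^2\lesssim\mathcal J$. Hence $\mathbb E|Y-OX|^2\lesssim\mathcal J$.

(iii) Put $f=T-O$. By (ii) and (4), both $\|f\|_\mu^2$ and $\|f\|_{\mathcal N_A}^2$ are $\lesssim s_*\mathcal J$. Let $X'=\varphi_1(x')$ and $X_\tau=(1-\tau)X+\tau X'$. The two geodesic points are at distance at most
$$L\,|f(X_\tau)-(1-\tau)f(X)-\tau f(X')| .$$

Let $r=\tau^2+(1-\tau)^2\in[\frac12,1]$ and $A'=\operatorname{diag}(ra_1,\dots,ra_k,a_{k+1},\dots,a_d)$. Passing through $\mathcal N_{rA}$ shows that the law of $X_\tau$ is within $W_2$-distance $\sqrt{2a_1\kappa}+(\sum_{j>k}a_j)^{1/2}$ of $\mathcal N_{A'}$. Moreover $\mathcal N_{A'}\le2^{k/2}\mathcal N_A$. Since $f$ is Lipschitz,
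$$\mathbb E|f(X_\tau)|^2\lesssim2^{k/2}s_*\mathcal J+\sum_{j>k}a_j .\qquad∎$$

## Appendix D. Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* The hypothesis says that $\kappa+\mathcal R(\varphi)\le\mathcal R(\varphi_*)+\Delta$. Also
$$\mathbb E_p\|g_\varphi-g_{\varphi_*}\|_F^2\le2\big(\mathcal R(\varphi)+\mathcal R(\varphi_*)\big)/\lambda_{\rm iso}.$$
Hence $\mathcal J\le\mathcal E$. By (2), each $b_i/a_i$ lies in $[e^{-\eta},e^\eta]$. Each fraction of discarded variance therefore changes by a factor in $[e^{-2\eta},e^{2\eta}]$. Both conclusions follow. ∎

*Proof of Corollary 4.* Let $q_1$ be the first model density and $q_1^\alpha$ its components. Since $\alpha$ is drawn from the model posterior, the chain rule gives $\mathbb E\,\mathrm{KL}(p(\cdot|\alpha)\|q_1^\alpha)\le\mathrm{KL}(p\|q_1)$. Therefore
$$\mathbb E\,\mathrm{KL}\big(p(\cdot|\alpha,\beta)\,\|\,q_1^\alpha\big)=I(x;\beta|\alpha)+\mathbb E\,\mathrm{KL}\big(p(\cdot|\alpha)\,\|\,q_1^\alpha\big)\le H(\beta|\alpha)+\mathrm{KL}(p\|q_1).$$
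The same holds for the second model.

After a rigid motion of the latent space, each component is an $L$-regular flow with unchanged pullback metric. Apply (1) to the density $p(\cdot|\alpha,\beta)$ and these two components, and average over the labels. ∎

## Appendix E. Proof of Proposition 5

The oscillating coordinates below resemble Nash's corrugations [18]. The logarithmic cutoff is the device behind John's spirals [15]. We choose a small $\eta$, then a large $M$, then let $n\to\infty$.

**Hidden coordinates.** Let $h_r=\lambda^r$ and $d=Nn+1$. Write $x=(w,z)$ with $w=(w_{rj})_{1\le r\le N,\,1\le j\le n}$. Take $A=\operatorname{diag}(n^2I,1)$ and $B=\operatorname{diag}(n^2I,h_N^2)$. Define
$$u_0=z,\qquad u_r=h_r\sqrt{2/n}\sum_{j=1}^n\sin(w_{rj}/h_r),\qquad q_r=|\nabla u_r|^2 .$$
The gradients of the $u_r$ are orthogonal, $q_0=1$ and $q_r\le2$. For $r\ge1$, the Hessians are diagonal with disjoint supports, and
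$$\|\nabla^2u_r\|_{op}\le\sqrt{2/n},\qquad\operatorname{tr}\nabla^2u_r=-\frac{u_r}{h_r^2},\qquad\|\nabla^2u_r\|_F^2=\frac{2-q_r}{h_r^2},\qquad|\nabla q_r|\le\frac4{\sqrt n}. \tag{19}$$
Under $\mathcal N_A$, as $n\to\infty$, each $q_r$ tends to $1$ in probability. By the central limit theorem, $u$ converges in law to $\mathcal N(0,\operatorname{diag}(h_0^2,\dots,h_N^2))$.

**The map.** Let $\Lambda u=(\pm u_N,\lambda u_0,\dots,\lambda u_{N-1})$, with the sign chosen so that $\det\Lambda=h_N$. Join $\Lambda_0=I$ to $\Lambda_1=\Lambda$ by a smooth path $\Lambda_\tau$ of matrices with singular values in $[1,\lambda]$.

Choose smooth $[0,1]$-valued cutoffs as follows. The function $\chi(u)$ is compactly supported, equals $1$ for $|u|\le M$, and satisfies $|u||\nabla\chi|\le\eta$. The function $\zeta(q)$ equals $1$ near $(1,\dots,1)$ and vanishes unless $\max_r|q_r-1|\le\eta$. Put
$$\Gamma(u,q)=\Lambda_{\chi(u)\zeta(q)}u,\qquad e=\Gamma-u,\qquad T(x)=x+Du^\top e .$$

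The function $e(u,q)$ and its derivatives are bounded, independently of $n$. We have
$$DT=H+Du^\top D_q\Gamma\,Dq+E,\qquad H:=I+Du^\top(D_u\Gamma-I)Du,\qquad E:=\sum_re_r\nabla^2u_r .$$
By (19), the last two terms of $DT$ have operator norm $O(n^{-1/2})$. The middle term has rank at most $N$, and $\|E\|_F$ is bounded.

Outside the support of $\zeta$ we have $DT=I$. On that support, $H$ is the identity on $\ker Du$. In the orthonormal basis $\nabla u_r/\sqrt{q_r}$ of the complement, $H$ equals $\Lambda_{\chi\zeta}+O_N(\eta)$.

For small $\eta$ and large $n$, the singular values of $DT$ therefore lie in $[1-\delta,\lambda+\delta]$. By Hadamard's global inverse function theorem, $T$ is a diffeomorphism.

**The likelihood.** By a change of variables,
$$\mathrm{KL}(p\|p_{T,B})=\mathbb E\Big[\tfrac12T(x)^\top B^{-1}T(x)-\tfrac12x^\top A^{-1}x+\log h_N-\log|\det DT|\Big].$$
The displacement of $w$ is bounded, so the $w$-coordinates contribute $O(n^{-2}\mathbb E|w|)=o(1)$ to the quadratic terms. The matrix $DT-I-E$ has rank at most $N+1$. Hence, uniformly in $x$,
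$$\log|\det DT|=\log|\det H|+\operatorname{tr}E-\tfrac12\|E\|_F^2+o(1).$$
By (19),
$$\operatorname{tr}E-\tfrac12\|E\|_F^2=-\sum_{r\ge1}\frac{2e_ru_r+(2-q_r)e_r^2}{2h_r^2}.$$
At $q=(1,\dots,1)$, the numerator is $\Gamma_r^2-u_r^2$ and $\det H=\det D_u\Gamma$. So the KL divergence converges to
$$\mathbb E\Big[\frac{\Gamma_0^2}{2h_N^2}+\sum_{r\ge1}\frac{\Gamma_r^2}{2h_r^2}-\sum_{r\ge0}\frac{u_r^2}{2h_r^2}+\log h_N-\log|\det D_u\Gamma|\Big],$$
evaluated at this $q$ and the limiting Gaussian $u$.

For $|u|\le M$ we have $\Gamma=\Lambda u$, and the bracket vanishes. Elsewhere it is $O_N(1+|u|^2)$, uniformly in $M$. The limit is therefore below $\delta/2$ for large $M$.

**The isometry loss.** The matrix $H^\top H-I$ has rank at most $N+1$, and its operator norm is bounded by an absolute constant. Hence
$$\mathbb E\|g_T-I\|_F^2\le C\big(N+\mathbb E\|E\|_F^2\big)+o(1).$$
As $n\to\infty$, $\mathbb E\|E\|_F^2$ tends to $\sum_{r\ge1}\mathbb Ee_r^2/h_r^2$. As $M\to\infty$, this tends to
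$$\sum_{r\ge1}\frac{\mathbb E(\lambda u_{r-1}-u_r)^2}{h_r^2}=2N .$$
Taking $M$ and then $n$ large completes the proof. ∎
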